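\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\Large\bf The detection boundary for Gaussian cross-covariance\\ with unknown eigenvectors:\\ how far can the ECDM test be improved?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study tests of zero cross-covariance between two Gaussian vectors of dimensions $p_1$ and $p_2$, measuring the signal by its squared Frobenius norm. The two marginal covariance matrices have arbitrary prescribed eigenvalues and unknown eigenvectors, and the alternative may have any rank. We determine the minimax separation up to absolute constant factors in the separation and in the sample size $n$. The lower bound assumes $\min(p_1,p_2)\le 2^n$, and the test attaining it is tuned with the eigenvalues. It follows that, over $p_1,p_2\le q\le 2^n$, the largest factor by which the rate of the extended cross-data-matrix (ECDM) test of Yata and Aoshima can be improved is of order $\min\{n,\max(1,q^{1/2}/n)\}$. In this range the ECDM rate is therefore optimal for all eigenvalues exactly when $q=O(n^2)$. The lower bound rests on a contraction inequality for Hermite polynomials conditioned on a weighted Wishart matrix. We end with an example in which multiplying two weak spikes by a constant lowers the minimax separation by a factor of order $n$.

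\medskip
\noindent\textbf{Keywords:} Cross-covariance; Gram matrix; Large $p$, small $n$; Minimax testing; RV-coefficient; Spiked eigenvalues
\end{abstract}

\section{Introduction}

Let $x_j=(x_{1j}^T,x_{2j}^T)^T$, $j=1,\dots,n$, be independent copies of a random vector whose blocks $x_1$ and $x_2$ have dimensions $p_1$ and $p_2$. Write $\Sigma_i=\Var(x_i)$, $\Sigma_*=\Cov(x_1,x_2)$ and $\Delta=\|\Sigma_*\|_F^2$. This paper concerns the problem
\begin{equation}
H_0:\Delta=0\quad\mbox{vs.}\quad H_1:\Delta>0 \label{hyp}
\end{equation}
when the dimensions may be far larger than $n$.

Yata and Aoshima \cite{YA} built a test of (\ref{hyp}) on the ECDM estimator of $\Delta$. For a class of distributions containing the Gaussian ones, their Theorem 4.1 gives its power at level $\alpha$, as $n$ and $p_1+p_2$ diverge, in the form
\[
\Phi(\Delta/\delta-z_\alpha)+o(1),\qquad \delta=\{2\tr(\Sigma_1^2)\tr(\Sigma_2^2)\}^{1/2}/n,
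\]
provided that
\begin{equation}
\min_{i=1,2}\ \tr(\Sigma_i^4)/\tr(\Sigma_i^2)^2\to0. \label{YAcond}
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. This result does not tie $n$ to the dimensions, and it leaves the eigenvalues of one block completely free. We ask whether $\delta$ is the right scale in that generality.

Earlier lower bounds concern special eigenvalues. Ramdas et al.\ \cite{RISW}, following Cai and Ma \cite{CM}, obtained the bound $(p_1p_2)^{1/2}/n$ with identity marginal covariances and $p_1+p_2=O(n)$. Han and Shen \cite{HS} derived the power of distance correlation tests for Gaussian data with eigenvalues bounded away from zero and infinity, together with a lower bound of the same order. Du et al.\ \cite{DHL} gave sharp thresholds for rank-one two-view models with isotropic noise and proportional dimensions; see also the references there. As for improved tests, Aoshima and Yata \cite{AY} handled strong spikes in a two-sample mean problem by transforming them away.

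For Gaussian data, we find the minimax separation for every pair of eigenvalue sequences, up to constant factors in the separation and in $n$. The lower bound needs only $\min(p_1,p_2)\le2^n$, and the matching test uses the eigenvalues but not the eigenvectors. The answer is not always $\delta$, for two reasons. Positive semidefiniteness limits the signal that small eigenvalues can carry, which helps the statistician. On the other hand, components with small eigenvalues cannot be separated from one another when the eigenvectors are unknown, which works against the statistician.

Section 2 states the assumptions and defines the rate. Section 3 gives the lower bound, and Section 4 gives a test attaining it. Section 5 applies these results to the ECDM test and to the RV-coefficient. Section 6 works out two examples. The proofs are in the Appendix.

\section{Assumptions}

We work under the following condition throughout.
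\begin{description}
\item[(C-i)] The observations are Gaussian with mean zero, and $\Sigma_1$, $\Sigma_2$ are positive definite.
\end{description}
An unknown mean leaves our lower bounds valid, and Helmert's transformation removes it at the cost of one observation. The next condition is needed only for lower bounds.
\begin{description}
\item[(C-ii)] $\min(p_1,p_2)\le 2^n$.
\end{description}

Let $a=(a_1\ge\dots\ge a_{p_1}>0)$ and $b=(b_1\ge\dots\ge b_{p_2}>0)$. Let $\mathcal P(a,b)$ be the set of distributions in (C-i) for which $\Sigma_1$ and $\Sigma_2$ have exactly these eigenvalues. With $A=\mathrm{diag}(a)$ and $B=\mathrm{diag}(b)$, its members are given by
\[
x_1=H_1A^{1/2}z_1,\quad x_2=H_2B^{1/2}z_2,\quad \Var(z_i)=I_{p_i},\quad E(z_1z_2^T)=R,
\]
where $H_1,H_2$ are orthogonal and $R$ is any matrix with operator norm $\|R\|\le1$. Then $\Delta=\sum_{i,j}a_ib_jR_{ij}^2$.

Sequences are nonnegative and are padded with zeros when necessary. Their norm and inner product are Euclidean. We write $y\prec d$ if, for every $k$, the sum of the $k$ largest entries of $y$ is at most that of $d$. This implies $\|y\|\le\|d\|$, and also $\ip{w}{y}\le\ip{w}{d}$ when $w$ and $d$ are nonincreasing. The rows and columns of $(R_{ij}^2)$ have sums at most one, so
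\begin{equation}
\Big(\sum\nolimits_jR_{ij}^2d_j\Big)_i\prec d\quad\mbox{for every sequence }d. \label{maj}
\end{equation}
Hence the largest value of $\Delta$ on $\mathcal P(a,b)$ is $\bar\Delta=\ip{a}{b}$.

The \emph{minimax separation} $\Delta_n^*=\Delta_n^*(a,b)$ is the infimum of those $t\ge0$ for which some test has, on $\mathcal P(a,b)$, size at most $1/4$ and power at least $3/4$ whenever $\Delta>t$. Thus $\Delta_n^*\le\bar\Delta$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants unless we say otherwise.

For $s\ge1$, define the level
\[
\theta_1=\max\Big\{\theta\ge0:\ \sum\nolimits_i\min(a_i^2,\theta^2)\ge s\theta^2\Big\},
\]
at which equality holds. Call $a_i$ \emph{visible} if $a_i>\theta_1$ and \emph{hidden} otherwise. Let $a^+$ and $a^-$ list the visible and the hidden eigenvalues, each in nonincreasing order and indexed from one. Define $\theta_2,b^+,b^-$ from $b$ in the same way. The definition gives
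\begin{equation}
\#a^+\le s,\qquad \|a^-\|^2\le s\theta_1^2\le\|a\|^2. \label{level}
\end{equation}
Moreover, $a^+$ is empty if and only if $sa_1^2\le\|a\|^2$. For nonincreasing $w,d$ and $\eta\ge0$, put
\[
J(w,d;\eta)=\max\{\ip{w}{y}:\ y\prec d,\ \|y\|\le\eta\}.
\]
The rate of this paper is
\begin{equation}
r_s=\frac{\|a^+\|\|b^+\|}{s}+J\Big(a^+,b^-;\frac{\theta_2}{\sqrt s}\Big)+J\Big(b^+,a^-;\frac{\theta_1}{\sqrt s}\Big)+\min\{\theta_1\theta_2,\ip{a^-}{b^-}\}. \label{rate}
\end{equation}

\begin{rem}
The four terms correspond to the four ways of correlating visible or hidden components of $x_1$ with those of $x_2$. For identity matrices, $r_s=\min\{p_1,p_2,(p_1p_2)^{1/2}/s\}$. For one spike above a flat bulk and $s\asymp n$, the level $\theta_1$ has the order of the transition point of Baik et al.\ \cite{BBP}. Bartlett et al.\ \cite{BLLT} used a similar division of a spectrum in regression. Here it is applied to the squared eigenvalues.
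\end{rem}

\section{Lower bound}

\subsection{Hidden components of a Gram matrix}

When the eigenvectors are uniformly random, each block enters the problem only through its $n\times n$ Gram matrix. The following lemma bounds what this matrix reveals about the scores of one hidden component.

\begin{lem}\label{mask}
Let $u,g_1,g_2,\dots$ be finitely many independent $N(0,I_n)$ vectors, and let
$K=\lambda uu^T+\sum_l\nu_lg_lg_l^T$ with $\lambda,\nu_l>0$. Let $\theta\ge\lambda$, and suppose that
$S=\sum_l\min(1,\nu_l^2/\theta^2)\ge110n$. If $h$ is a linear combination of Hermite polynomials of degree exactly $2m$, $m\ge1$, with $E\{h(u)^2\}=1$, then
\[
E\big[E\{h(u)\mid K\}^2\big]\le\Big(\frac{16m\lambda^2}{S\theta^2}\Big)^m+\Big(\frac{40n}{S}\Big)^{2n}.
\]
\end{lem}

\begin{rem}
When all weights equal $\theta$, the maximal correlation argument of Dembo et al.\ \cite{DKS} for sums of identically distributed terms gives the bound $1/(S+1)$. We need unequal weights, and we need the $m$th power.
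\end{rem}

\subsection{Lower bound for (\ref{hyp})}

Lemma \ref{mask} leads to the first main result.

\begin{thm}\label{lower}
Assume (C-i) and (C-ii). For each $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For all $a,b$, all $s\ge C_\varepsilon n$ and every test $\phi$,
\[
\sup_{\Delta=0}E(\phi)+\sup_{\Delta\ge r_s/C_\varepsilon}E(1-\phi)\ge1-\varepsilon,
\]
where both suprema range over nonempty subsets of $\mathcal P(a,b)$.
\end{thm}

The test may depend on $a$ and $b$, since all distributions in the proof have exactly these eigenvalues. Condition (C-ii) serves only to sum the last term of Lemma \ref{mask} over the hidden components.

\section{A test attaining the lower bound}

\subsection{Basic test}

Given $m$ independent copies $(y_{1j},y_{2j})$ of a centered Gaussian pair $(y_1,y_2)$, put $h_{jk}=y_{1j}^Ty_{1k}\,y_{2j}^Ty_{2k}$. The average of the $h_{jk}$, $j<k$, is the known-mean counterpart of the ECDM estimator, and it appears in the proofs of \cite{YA}. For $\kappa\ge1$, the \emph{basic test} rejects when
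\[
\sum_{j<k}h_{jk}>\kappa\Big(\sum_{j<k}h_{jk}^2\Big)^{1/2}.
\]

\begin{lem}\label{basic}
Let $D=\|\Cov(y_1,y_2)\|_F^2$ and $\Lambda=\|\Var(y_1)\|_F\|\Var(y_2)\|_F$. The basic test rejects with probability at most $\kappa^{-2}$ if $D=0$. It rejects with probability at least $1/2$ if $m\ge2$ and $D>C\kappa\Lambda/m$.
\end{lem}

\subsection{Data transformations}

Let $X$ be an $N\times p_1$ pilot sample of $x_1$. In the spirit of the noise reduction method \cite{YA12}, put
\[
G=N^{-1}\Big\{XX^T-\Big(\sum_{i:\,a_i\le\gamma\theta_1}a_i\Big)I_N\Big\},
\]
where $\gamma$ is the small absolute constant fixed in Lemma \ref{pilot}. Let $\Pi_t$ project onto the eigenvectors of $G$ with eigenvalues greater than $t$. Functions of $G$ that multiply $\Pi_t$ are evaluated on its range. For a nondecreasing function $g$ on $[0,\infty)$ with $g(0)=0$, we transform a new observation $x_1$ into
\[
x_1[g]=N^{-1/2}g(G/8)^{1/2}G^{-1}\Pi_{\theta_1/24}Xx_1,\qquad
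\xi_1=N^{-1/2}G^{-1}\Pi_{24\theta_1}Xx_1 .
\]
The first vector reweights the visible components by $g$. The second approximately standardizes the strongest components. Define $x_2[g]$ and $\xi_2$ likewise from a pilot sample of $x_2$. The weights come from the following duality.

\begin{lem}\label{dual}
For nonincreasing $w,d$ and $\eta\ge0$, there is a function $g$ with $g(0)=0$ such that $g(t)$ and $t-g(t)$ are nondecreasing on $[0,\infty)$ and
\[
\eta\|g(w)\|+\ip{w-g(w)}{d}\le J(w,d;\eta),
\]
where $g$ acts entrywise.
\end{lem}

Let $a^\circ$ list the entries of $a$ above $\theta_1/192$, and let $b^\circ$ list those of $b$ above $\theta_2/192$. Let $g_1$ and $g_2$ be given by Lemma \ref{dual} for $(a^\circ,b^-,\theta_2/\sqrt s)$ and $(b^\circ,a^-,\theta_1/\sqrt s)$, respectively. Let $g_0(t)=t$.

We also need to \emph{partial out} a linear function $\xi$ of the observation. This means multiplying the data matrix on the left by a matrix whose rows are an orthonormal basis of the orthogonal complement of the columns of observed $\xi$-values. Given these values, the resulting rows are independent centered Gaussian vectors whose covariance is the conditional covariance given $\xi$.

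\subsection{Test procedure for (\ref{hyp})}

The procedure has $\ell$ rounds. Each round uses three fresh groups of $N=\lfloor n/(3\ell)\rfloor$ observations. The first is the pilot for $x_1$, and the second is the pilot for $x_2$. On the third, apply the basic test to each of
\begin{enumerate}
\item[(i)] $(x_1[g_0],x_2[g_0])$;
\item[(ii)] $(x_1[g_1],x_2)$ with $\xi_2$ partialled out;
\item[(iii)] $(x_1,x_2[g_2])$ with $\xi_1$ partialled out;
\item[(iv)] $(\xi_1,\xi_2)$;
\item[(v)] $(x_1,x_2)$ with $(\xi_1,\xi_2)$ partialled out.
\end{enumerate}
Reject $H_0$ if any of the $5\ell$ tests rejects.

\begin{thm}\label{upper}
Assume (C-i). For each $\varepsilon\in(0,1/2)$ there are $\ell$, $\kappa$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For all $a,b$ and $1\le s\le n/C_\varepsilon$, the procedure has size at most $\varepsilon$, whatever the true eigenvalues are. Its power is at least $1-\varepsilon$ at every member of $\mathcal P(a,b)$ with $\Delta\ge C_\varepsilon r_s$.
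\end{thm}

Taking $\varepsilon=1/4$ in Theorems \ref{lower} and \ref{upper} identifies the detection boundary.

\begin{cor}\label{main}
Assume (C-i). There is an absolute constant $C_0\ge1$ such that, for all $a,b$ and $n\ge C_0$,
\[
C_0^{-1}\,r_{C_0n}\le\Delta_n^*\le C_0\,r_{n/C_0},
\]
where the first inequality assumes (C-ii).
\end{cor}

\begin{rem}
The constants in the subscripts matter, because $r_s$ can change by a factor of order $s$ when $s$ changes by a constant factor; see Section 6.2. We do not claim sharp constants. Nor do we claim that a single test attains the boundary for all $(a,b)$ at once.
\end{rem}

\section{Applications}

\subsection{How far the ECDM test can be improved}

Under (\ref{YAcond}), the ECDM test needs $\Delta$ of order $\delta$. Since $\Delta$ never exceeds $\bar\Delta$, we call $\delta_*=\min(\delta,\bar\Delta)$ the \emph{ECDM rate}. Note that $\delta=\sqrt2\|a\|\|b\|/n$. The comparison with $\Delta_n^*$ rests on the following bounds.

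\begin{pro}\label{bounds}
If $p_1,p_2\le q$ and $s\ge1$, then
\[
\max\Big\{\frac{\bar\Delta}{s},\ \frac{\|a\|\|b\|}{\max(s,q^{1/2})}\Big\}\le r_s\le4\min\Big\{\bar\Delta,\ \frac{\|a\|\|b\|}{s}\Big\}.
\]
\end{pro}

\begin{thm}\label{gain}
Assume (C-i). For $n\ge2C_0$ and integers $1\le q\le2^n$,
\[
\sup_{a,b:\ p_1,p_2\le q}\ \frac{\delta_*}{\Delta_n^*}\asymp
\begin{cases}
1&\mbox{if }q\le n^2,\\
q^{1/2}/n&\mbox{if }n^2\le q\le n^4,\\
n&\mbox{if }q\ge n^4.
\end{cases}
\]
For $q\ge n^2$, this order is attained by eigenvalues that satisfy (\ref{YAcond}) as $n\to\infty$.
\end{thm}

Thus, when $q=O(n^2)$, no test improves on the ECDM rate for any eigenvalues, even if it knows them. In higher dimensions the same conclusion holds if (\ref{YAcond}) is made quantitative and imposed on both blocks.

\begin{cor}\label{flat}
Assume (C-i), (C-ii) and $n\ge C_0$. If $\lambda_{\max}(\Sigma_i)^2\le\tr(\Sigma_i^2)/(C_0n)$ for both $i=1,2$, then $\Delta_n^*\asymp\delta_*$.
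\end{cor}

\subsection{A lower bound for the RV-coefficient}

The RV-coefficient is $\rho=\Delta/(\|a\|\|b\|)$. Suppose that an estimator satisfies $P(|\hat\rho-\rho|\le e)\ge3/4$ throughout $\mathcal P(a,b)$. The test that rejects when $\hat\rho>e$ shows that $2e\|a\|\|b\|\ge\Delta_n^*$. Under (C-i) and (C-ii), with $p_1,p_2\le q$, Theorem \ref{lower} and Proposition \ref{bounds} give
\[
e\gtrsim1/\max(n,q^{1/2}).
\]
When $q=O(n^2)$, an error of order $1/n$, which is the first error term in Proposition 5.2 of \cite{YA}, is therefore unavoidable for every choice of eigenvalues.

\section{Examples}

\subsection{One strong spike}

Let $n\ge2C_0$, $n^2\le q\le n^4$ and $p_1=p_2=q$. Take
\[
a=(1,\dots,1),\qquad b=(q/n,1,\dots,1).
\]
Condition (\ref{YAcond}) holds through the first block. At $s=n/C_0$ we have $\theta_1^2=q/s$ and $\theta_2^2=(q-1)/(s-1)$, and $b_1$ is the only visible eigenvalue. The first two terms of (\ref{rate}) vanish, the third is at most $q/n$, and the fourth is at most $\sqrt2q/s$. On the other hand, $\delta\ge q^{3/2}/n^2$ and $\bar\Delta\ge q\ge q^{3/2}/n^2$. Hence
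\begin{equation}
\Delta_n^*\lesssim q/n,\qquad \delta_*/\Delta_n^*\gtrsim q^{1/2}/n. \label{ex1}
\end{equation}
If $q/n^2\to\infty$, consider any alternatives with $q/n\ll\Delta\ll q^{3/2}/n^2$. The power of the ECDM test against them tends to its level, whereas the test of Section 4 eventually has power at least $1-\varepsilon$.

\subsection{Two weak spikes}

Fix $\beta>0$ and let $n\to\infty$. In this subsection, implied constants may depend on $\beta$. Take $p_1=n^3+1$, $p_2=n^7+1$ and
\[
a=(\beta n,1,\dots,1),\qquad b=(\beta n^3,1,\dots,1).
\]
Both blocks have $\lambda_{\max}(\Sigma_i)^2/\tr(\Sigma_i^2)\le\beta^2/n$, so both ratios in (\ref{YAcond}) tend to zero. For every $\beta$ we have $\delta\asymp\bar\Delta\asymp n^4$.

If $\beta^2\le1/C_0$, Corollary \ref{flat} gives $\Delta_n^*\asymp n^4$.

If $\beta^2\ge4C_0$, take $s=n/C_0$. Then $\theta_1^2=n^3/(s-1)$ and $\theta_2^2=n^7/(s-1)$, and the two spikes are the visible eigenvalues. The terms of (\ref{rate}) are at most $C_0\beta^2n^3$, $\beta n$, $\beta n^3$ and $n^3$. Since also $\Delta_n^*\gtrsim\bar\Delta/n$, we obtain $\Delta_n^*\asymp n^3$. The largest improvement allowed by Theorem \ref{gain} thus occurs without any strong spike.

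If the eigenvectors were known, the separation would be $O(n^3)$ for every $\beta$. Indeed, (\ref{maj}) shows that $\Delta\le\beta^2n^4R_{11}^2+O(n^3)$, and the sample correlation of the two leading components detects $R_{11}^2\ge C/n$. For small $\beta$, not knowing the eigenvectors therefore costs a factor of order $n$. In particular, Theorem \ref{lower} cannot be proved by a construction that keeps $\Sigma_1$ and $\Sigma_2$ fixed.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{mask}]
Norms and adjoints in this proof refer to $L^2$ of the Gaussian measure. Let $f$ be a smooth compactly supported function of $K$ with $\|f\|=1$. As a function of $(u,g_1,g_2,\dots)$, it is even in each vector. Let $f_{m,k}$ be its Hermite component of degree $2m$ in $u$ and total degree $2k$ in the $g_l$. Put $e_{m,k}=\|f_{m,k}\|^2\le1$. By density and duality, it suffices to prove the stated bound for $e_{m,0}$.

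Let $\partial_r$ and $\partial_{lr}$ be the derivatives in the $r$th coordinates of $u$ and $g_l$. Their adjoints are $\partial_r^*=u_r-\partial_r$ and $\partial_{lr}^*=g_{lr}-\partial_{lr}$. Put
\[
M_l=\sum_{r=1}^n\partial_{lr}^*\partial_r,\qquad T_l=\sum_{r=1}^n\partial_{lr}\partial_r .
\]
The flow $\dot u=\nu_lg_l$, $\dot g_l=-\lambda u$ leaves $K$ unchanged. Therefore
$\{\nu_lM_l-\lambda M_l^*+(\nu_l-\lambda)T_l\}f=0$. For $m\ge1$, the component of this identity with degrees $(2m-1,2k+1)$ is
\begin{equation}
M_lf_{m,k}=(\lambda/\nu_l)M_l^*f_{m-1,k+1}-(1-\lambda/\nu_l)T_lf_{m,k+1}. \label{flow}
\end{equation}

We estimate the three terms. Put $\omega_l=\min(1,\nu_l^2/\theta^2)$. The relation $\partial\partial^*-\partial^*\partial=1$ gives
$M_l^*M_l-M_lM_l^*=\sum_r\partial_r^*\partial_r-\sum_r\partial_{lr}^*\partial_{lr}$. The two sums on the right multiply a Hermite polynomial by its degree in $u$ and in $g_l$, respectively. As $\omega_l\le1$,
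\begin{equation}
\sum_l\omega_l\|M_lf_{m,k}\|^2\ge(2mS-2k)e_{m,k}. \label{e1}
\end{equation}
For derivatives $\partial_i$ in distinct coordinates and polynomials $\psi_i$, the same relation gives the usual bound for a Gaussian divergence:
\begin{equation}
\Big\|\sum_i\partial_i^*\psi_i\Big\|^2=\sum_i\|\psi_i\|^2+\sum_{i,j}\ip{\partial_j\psi_i}{\partial_i\psi_j}\le\sum_i\|\psi_i\|^2+\sum_{i,j}\|\partial_j\psi_i\|^2. \label{div}
\end{equation}
Apply it in the coordinates of $u$ with $\psi_r=\partial_{lr}f_{m-1,k+1}$, and sum over $l$. This yields
\begin{equation}
\sum_l\|M_l^*f_{m-1,k+1}\|^2\le(2m-1)(2k+2)e_{m-1,k+1}. \label{e2}
\end{equation}
Next, let each $\psi_l$ have total Hermite degree $2k+1$ in $g_1,g_2,\dots$. Applying (\ref{div}) for each fixed $r$ and summing gives
$\sum_r\|\sum_l\partial_{lr}^*\psi_l\|^2\le(n+2k+1)\sum_l\|\psi_l\|^2$.
The adjoint map $(\varphi_r)_r\mapsto(\sum_r\partial_{lr}\varphi_r)_l$ has the same norm. Taking $\varphi_r=\partial_rf_{m,k+1}$, we get
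\begin{equation}
\sum_l\|T_lf_{m,k+1}\|^2\le2m(n+2k+1)e_{m,k+1}. \label{e3}
\end{equation}

We have $\omega_l\lambda^2/\nu_l^2\le\lambda^2/\theta^2\le1$, and hence $\omega_l(1-\lambda/\nu_l)^2\le1$. Let $0\le k<2n$, so that $2mS-2k\ge mS$. Take squared norms in (\ref{flow}), sum with the weights $\omega_l$, and use (\ref{e1}), (\ref{e2}) and (\ref{e3}). The result is
\begin{equation}
e_{m,k}\le v(k+1)e_{m-1,k+1}+\epsilon\,e_{m,k+1},\qquad v=\frac{8\lambda^2}{S\theta^2},\quad\epsilon=\frac{20n}{S}. \label{rec}
\end{equation}
Here $v(k+1)\le\epsilon\le1/(2e)$. We claim that
\[
e_{m,k}\le\{2v(k+m)\}^m+(2\epsilon)^{2n-k}\qquad(m\ge0,\ 0\le k\le2n),
\]
where the first term is one if $m=0$. The claim is trivial if $m=0$ or $k=2n$. Otherwise, insert the claim for $k+1$ into (\ref{rec}). The first terms contribute at most
\[
\{2v(k+m)\}^m\Big\{\frac12+\epsilon\Big(1+\frac1{k+m}\Big)^m\Big\}\le\{2v(k+m)\}^m,
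\]
and the second terms at most $(2\epsilon)^{2n-k}$. Backward induction proves the claim, and the case $k=0$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\tau>0$ be smaller than a suitable absolute constant, and let $s\ge n/\tau$. Write the data matrices as $UA^{1/2}H_1^T$ and $VB^{1/2}H_2^T$, where the rows of $(U,V)$ are copies of $(z_1^T,z_2^T)$. Under both hypotheses, draw $H_1$ and $H_2$ independently from Haar measure. The conditional law of the data given $(U,V)$ then depends only on
\[
K_1=UAU^T,\qquad K_2=VBV^T.
\]
For each positive term $r$ of (\ref{rate}), we construct a possibly random $R$ with $\Delta\ge\tau r/2$, such that the law of $(K_1,K_2)$ is within $C\sqrt\tau$ in total variation of its law at $R=O$. The largest term is at least $r_s/4$, which is positive by Proposition \ref{bounds}. The theorem then follows by choosing $\tau$ with $C\sqrt\tau\le\varepsilon$ and $C_\varepsilon=8/\tau$.

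\medskip\noindent\emph{Step 1: the first term.}
We use random signs with weights as in heteroscedastic signal detection \cite{LLM}. For visible $i$ and $j$, let $R_{ij}=\pm\sigma_{ij}^{1/2}$ with independent fair signs, where
$\sigma_{ij}=\tau a_ib_j/(s\|a^+\|\|b^+\|)$. All other entries are zero. Then $\Delta=\tau r$ and $\sum\sigma_{ij}^2=\tau^2/s^2$. By (\ref{level}), $\|R\|_F^2\le\tau$.

Let $R'$ be an independent copy and $M=RR'^T$. Gaussian integration shows that the $\chi^2$-divergence of the mixture law of $(U,V)$ from the null law satisfies
\[
1+\chi^2=E\det(I-M)^{-n}\le E\exp\{n\tr M+n\|M\|_F^2\},
\]
where the inequality uses $\|M\|\le1/2$. We have $E\exp(2n\tr M)\le\exp(2n^2\tau^2/s^2)$. Given $R$, the quantity $\|M\|_F^2$ is a nonnegative quadratic form in the signs of $R'$, with trace $\sum_j(\sum_i\sigma_{ij})^2\le\tau^2/s$. For a vector $\epsilon$ of fair signs and $Q\ge O$ with $\tr Q<1/2$, Gaussian linearization gives
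\[
E\exp(\epsilon^TQ\epsilon)\le\det(I-2Q)^{-1/2}\le(1-2\tr Q)^{-1/2}.
\]
Schwarz's inequality now yields $\chi^2\le C\tau$.

\medskip\noindent\emph{Step 2: carriers.}
Consider a block that has hidden eigenvalues, and let $\theta>0$ be its level. Call its first, third, fifth, \dots\ hidden components \emph{carriers}. Let $W$ be the contribution of all its other components to its Gram matrix. The numbers $\min(1,\nu^2/\theta^2)$, taken over all eigenvalues $\nu$ of the block, sum to $s$. By monotonicity, their sum over the non-carriers is at least $(s-1)/2\ge s/3$.

Take a carrier with eigenvalue $\lambda$ and score vector $u\in\mathbb R^n$. Let $\{h_\alpha\}$ be the orthonormal Hermite polynomials on $\mathbb R^n$, and put
\[
\hat h_\alpha=E\{h_\alpha(u)\mid\lambda uu^T+W\}.
\]
This vanishes for odd $|\alpha|$. Let $\mathcal A_m$ be the matrix with entries $E(\hat h_\alpha\hat h_{\alpha'})$, $|\alpha|=|\alpha'|=2m$. Lemma \ref{mask} gives
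\begin{equation}
\|\mathcal A_m\|\le\min\Big\{1,\ \Big(\frac{48m\lambda^2}{s\theta^2}\Big)^m+(120\tau)^{2n}\Big\}. \label{Am}
\end{equation}
The size $d_m=\binom{n+2m-1}{2m}$ of this matrix satisfies
\begin{equation}
d_m\le(5n/m)^{2m}\ \mbox{ for }m\le n,\qquad d_m\le2^{n+2m}\ \mbox{ for all }m. \label{dm}
\end{equation}
We shall also use Mehler's formula. If $u$ and $v$ are jointly Gaussian $N(0,I_n)$ vectors with $E(uv^T)=\sqrt tI_n$ and $t<1$, their density relative to independence is $\sum_\alpha t^{|\alpha|/2}h_\alpha(u)h_\alpha(v)$.

\medskip\noindent\emph{Step 3: the fourth term.}
Pair the $i$th carriers of the two blocks, for every $i$ for which both exist. Give each pair the squared correlation $t=\tau r/\ip{a^-}{b^-}\le\tau$, and set the other entries of $R$ to zero. Then $\tau r/2\le\Delta\le\tau r\le\tau\theta_1\theta_2$.

Switch these correlations on one at a time. Consider the step for a pair with eigenvalues $\lambda,\mu$ and scores $u,v$. The other carriers add to
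\[
(\lambda uu^T+W_1,\ \mu vv^T+W_2)
\]
an independent term whose law does not change in this step. It therefore suffices to compare the two laws of the displayed pair. With primes marking the second block, their likelihood ratio is
\[
1+\sum_{m\ge1}t^m\sum_{|\alpha|=2m}\hat h_\alpha\hat h'_\alpha .
\]
Under independence, the inner sum has squared $L^2$ norm $\tr(\mathcal A_m\mathcal A_m')$. Hence the total variation distance in this step is at most
\[
\sum_{m\ge1}t^m\big(d_m\|\mathcal A_m\|\|\mathcal A'_m\|\big)^{1/2}
\le\sum_{m=1}^n\Big(\frac{240\,n\,t\lambda\mu}{s\theta_1\theta_2}\Big)^m+(C\tau)^n
\le\frac{t\lambda\mu}{\theta_1\theta_2}+(C\tau)^n .
\]
To see the first inequality, note from (\ref{Am}) that $\|\mathcal A_m\|\|\mathcal A_m'\|$ is at most the product of the two $m$th powers plus $2(120\tau)^{2n}$. For $m\le n$, apply the first bound of (\ref{dm}) to the product. Apply the second bound to the remainder and to all terms with $m>n$.

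By (C-ii) there are at most $2^n$ pairs. The total distance is thus at most $\Delta/(\theta_1\theta_2)+(2C\tau)^n\lesssim\tau$.

\medskip\noindent\emph{Step 4: the second and third terms.}
By symmetry we treat only the second. Let $y$ attain $J(a^+,b^-;\theta_2/\sqrt s)$. We may take $y$ nonincreasing and supported on the visible indices. Let $\mu_1\ge\mu_2\ge\cdots$ be the carrier eigenvalues of the second block, padded with zeros. Then $y\prec2\mu$.

Divide the support of $y$ into consecutive groups $I_1,I_2,\dots$, closing $I_j$ as soon as its sum reaches $4\mu_j$. If $i$ is placed in $I_j$, then $Y_i=y_1+\dots+y_i$ satisfies
\[
4\sum_{l<j}\mu_l\le Y_i\le2\sum_{l<j}\mu_l+2i\mu_j .
\]
It follows that $y_i\le Y_i/i\le4\mu_j$. Thus each nonempty group has $\mu_j>0$ and $\sum_{i\in I_j}y_i\le8\mu_j$.

For $i\in I_j$, give the $i$th visible component of the first block and the $j$th carrier of the second block the correlation $\epsilon_i(\tau y_i/\mu_j)^{1/2}$, with independent fair signs $\epsilon_i$. Set the other entries of $R$ to zero. The columns of $R$ have disjoint supports, so $\|R\|^2\le8\tau$. Also $\Delta=\tau r$.

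Let $U_j$ consist of the columns of $U$ in $I_j$, and let $v_j$ be the score vector of the $j$th carrier. Under the mixture, the pairs $(U_j,v_j)$, the matrix $W_2$ and the remaining columns of $U$ are mutually independent. Both $U$ and $K_2$ have their null laws. The Kullback--Leibler divergence of $(U,K_2)$ from its null law is therefore the mutual information $\mathcal I(U;K_2)$. Apply the chain rule, and in the $j$th term reveal all pairs $(U_l,v_l)$ with $l\ne j$. This gives
\[
\mathcal I(U;K_2)\le\sum_j\mathcal I(U_j;\ \mu_jv_jv_j^T+W_2)\le\sum_j\chi_j^2,
\]
where $\chi_j^2$ is the $\chi^2$-divergence of the $j$th pair from the product of its marginals.

Let $t_j=\tau\sum_{i\in I_j}y_i/\mu_j$, and let $u_\epsilon=t_j^{-1/2}E(v_j\mid U_j,\epsilon)$. By Mehler's formula, the likelihood ratio of the $j$th pair is $\sum_\alpha t_j^{|\alpha|/2}\hat h_\alpha E_\epsilon h_\alpha(u_\epsilon)$. For fixed signs $\epsilon$ and $\epsilon'$, the expectation $E\{h_\alpha(u_\epsilon)h_{\alpha'}(u_{\epsilon'})\}$ vanishes unless $\alpha=\alpha'$. In that case it is the $|\alpha|$th power of the correlation between the coordinates of $u_\epsilon$ and $u_{\epsilon'}$. Consequently
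\[
\chi_j^2=\sum_{m\ge1}\tr(\mathcal A_m)\,E\Big(\sum_{i\in I_j}\epsilon_i\frac{\tau y_i}{\mu_j}\Big)^{2m}.
\]
The last expectation is at most $(8\tau)^{2m}$. By Khintchine's inequality and $(2m-1)!!\le m^m$, it is also at most $(m\tau^2\sum_{i\in I_j}y_i^2/\mu_j^2)^m$. Put $\pi_j=s\sum_{i\in I_j}y_i^2/\theta_2^2$, so that $\sum_j\pi_j\le1$. Using (\ref{Am}) and (\ref{dm}) as in Step 3,
\[
\chi_j^2\le\sum_{m=1}^n\big(1200\,\tau^2n^2\pi_j/s^2\big)^m+(C\tau)^n\le\tau\pi_j+(C\tau)^n .
\]
There are at most $\min(p_1,p_2)\le2^n$ groups, so $\mathcal I(U;K_2)\lesssim\tau$. Since $K_1$ is a function of $U$, Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{basic}]
If $D=0$, the law of the sample is unchanged when the $y_{1j}$ are multiplied by independent fair signs $\epsilon_j$. Given the sample, $\sum_{j<k}\epsilon_j\epsilon_kh_{jk}$ has mean zero and variance $\sum_{j<k}h_{jk}^2$. Chebyshev's inequality gives the first assertion.

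In general $E(h_{12})=D$. Since $E(y_{i1}^Ty_{i2})^4\le9\|\Var(y_i)\|_F^4$, we have $E(h_{12}^2)\le9\Lambda^2$. With $\Gamma=\Cov(y_1,y_2)$, Isserlis' formula gives
\[
\Var(y_1^T\Gamma y_2)=\tr\{\Var(y_1)\Gamma\Var(y_2)\Gamma^T\}+\tr\{(\Gamma\Gamma^T)^2\}\le2D\Lambda,
\]
because $\|\Gamma\|^2\le\|\Var(y_1)\|\|\Var(y_2)\|\le\Lambda$. The average of the $h_{jk}$ therefore has variance at most $8D\Lambda/m+36\Lambda^2/m^2$. On the scale of this average, the rejection threshold has expectation at most $6\kappa\Lambda/m$. If $D>C\kappa\Lambda/m$ with $C$ large, then the average exceeds $D/2$ with probability at least $3/4$, and the threshold is below $D/2$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dual}]
Take $g=0$ if $w$ is empty. Otherwise, let $k(t)=\#\{i:w_i>t\}$, and let $Y_k$ and $D_k$ be the partial sums of $y$ and $d$. Put
\[
L(y,\varphi)=\int_0^{w_1}\big[\varphi(t)Y_{k(t)}+\{1-\varphi(t)\}D_{k(t)}\big]dt .
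\]
Here $y$ ranges over nonincreasing sequences of the same length as $w$ with $\|y\|\le\eta$. The function $\varphi$ takes values in $[0,1]$, is constant on each level set of $k(\cdot)$, and vanishes beyond $w_1$. Both ranges are compact, convex and finite-dimensional, and $L$ is affine in each argument.

With $g(t)=\int_0^t\varphi$, we have $L=\ip{g(w)}{y}+\ip{w-g(w)}{d}$. So $\max_yL$ is the left side of the asserted inequality. On the other hand, $\min_\varphi L=\ip{w}{y'}$, where $y'$ has partial sums $\min(Y_k,D_k)$. These are concave and nondecreasing in $k$. Hence $y'$ is nonincreasing, $y'\prec d$ and $y'\prec y$, so that $\ip{w}{y'}\le J(w,d;\eta)$. The minimax theorem completes the proof.
\end{proof}

The proof of Theorem \ref{upper} needs one more lemma, which we state for the first block. Write the pilot as $X=\sqrt NZA^{1/2}H_1^T$, so that $Z$ has independent $N(0,1/N)$ entries. Put $Y=AZ^T$ and $\theta=\theta_1$. Then $N^{-1/2}Xx_1=Y^Tz_1$. Consequently $\|x_1[g]\|^2=z_1^TF^gz_1$ and $\xi_1=\Xi^Tz_1$, where
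\[
F^g=Yg(G/8)G^{-2}\Pi_{\theta/24}Y^T,\qquad\Xi=YG^{-1}\Pi_{24\theta}.
\]
Let $P$ project onto the column space of $\Xi$. Put $Q=I-P$ and $F^-=QAQ$.

\begin{lem}\label{pilot}
There are absolute constants $\gamma\in(0,1)$ and $C$ such that, if $N\ge Cs$, the following hold on an event of probability at least $1/2$. The event is invariant under sign changes of the columns of $Z$.
\begin{enumerate}
\item[(a)] For every nondecreasing $g$ with $g(0)=0$, we have $\|F^g\|_F\le16\|g(a^\circ)\|$, and $F^g_{ii}\ge g(a_i/192)/36$ for visible $i$.
\item[(b)] $\Xi$ has rank at most $s$, and its nonzero singular values lie in $[1/4,4]$.
\item[(c)] $\|F^-\|\le289\theta$, $\|F^-\|_F\le289\sqrt s\,\theta$, and $F^-_{ii}\ge a_i/2$ for hidden $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T=\{i:a_i>\gamma\theta\}$, so that $\#T\le s/\gamma^2$. Write $G=Z_TA_TZ_T^T+\mathcal E$, where subscripts restrict to the indicated coordinates. Put $\zeta=\theta/100$. The event is that all singular values of $Z_T$ lie in $[1/2,2]$, $\|\mathcal E\|\le\zeta$ and $\|Z_{T^c}A_{T^c}\|\le\zeta$.

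We use two standard bounds. First, the singular values of $Z_T$ are within $(\#T/N)^{1/2}+t$ of one, with probability at least $1-2e^{-Nt^2/2}$ \cite{DS}. Second, for nonnegative weights $w_i$ and the columns $Z_i$ of $Z$, Bernstein's inequality on a $1/4$-net of the sphere gives
\[
\Big\|\sum_iw_i(Z_iZ_i^T-I_N/N)\Big\|\le C\big(\|w\|/\sqrt N+\max_iw_i\big)
\]
with probability at least $1-2e^{-N}$. Apply this on $T^c$ with $w_i=a_i$ and with $w_i=a_i^2$. By (\ref{level}), both $\|\mathcal E\|$ and $\|Z_{T^c}A_{T^c}\|$ are then at most $C\{(s/N)^{1/2}+\gamma\}\theta$. Choosing $\gamma$ small and then $N/s$ large gives the required probability.

On this event, $Gw=Z_T(Yw)_T+\mathcal Ew$ implies that, for all $w\in\mathbb R^N$,
\begin{equation}
\|Yw\|\le2\|Gw\|+3\zeta\|w\|,\qquad\|Gw\|\le2\|Yw\|+\zeta\|w\|. \label{p1}
\end{equation}
In particular,
\begin{equation}
\|Gw\|/4\le\|Yw\|\le4\|Gw\|\quad\mbox{on the range of }\Pi_{2\zeta}. \label{p2}
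\end{equation}
By Weyl's inequality, the $i$th largest eigenvalue of $G$ satisfies $-\zeta\le\lambda_i(G)\le4a_i+\zeta$. Therefore
\begin{equation}
\lambda_i(G)\le8a_i\quad\mbox{whenever }\lambda_i(G)>2\zeta. \label{p3}
\end{equation}
For a vector $y$ supported on $T$, let $w_y=Z_T(Z_T^TZ_T)^{-1}y_T$. Then $\|w_y\|\le2\|y\|$ and $\|Yw_y-Ay\|\le2\zeta\|y\|$. For $t\ge\zeta$, (\ref{p1}) gives $\|Y(I-\Pi_t)\|\le5t$, and so
\begin{equation}
\|Y\Pi_tw_y-Ay\|\le12t\|y\|. \label{p4}
\end{equation}

(a) By (\ref{p2}), $\|F^g\|_F\le16\|g(G/8)\Pi_{\theta/24}\|_F$. By (\ref{p3}), this is at most $16\|g(a^\circ)\|$. For visible $i$, take $y=e_i/a_i$ and $t=a_i/24$, where $e_i$ is the $i$th coordinate vector. Then $\|Gw_y\|\le3$ by (\ref{p1}), and (\ref{p4}) gives
\[
1/2\le e_i^TY\Pi_tw_y\le3\|G^{-1}\Pi_tY^Te_i\|.
\]
Since $F^g_{ii}\ge g(t/8)\|G^{-1}\Pi_tY^Te_i\|^2$, the diagonal bound follows.

(b) The bounds on the singular values are (\ref{p2}). By (\ref{p3}), $\lambda_i(G)>24\theta$ forces $a_i$ to be visible, so the rank is at most $s$.

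(c) Use (\ref{p4}) with $t=24\theta$. As $QY\Pi_t=O$, we get $\|QAy\|\le288\theta\|y\|$ for $y$ supported on the visible coordinates. Splitting $A$ into its visible and hidden parts and using (\ref{level}) proves the two norm bounds. For hidden $i$ and $w$ in the range of $\Pi_{24\theta}$, we have $|e_i^TYw|\le2\theta\|w\|$ and $\|Yw\|\ge6\theta\|w\|$. Hence $\|Pe_i\|\le1/3$, and $F^-_{ii}\ge a_iQ_{ii}^2\ge a_i/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Under $H_0$, condition on the pilots and on the values that are partialled out. Each basic test then receives independent centered Gaussian pairs with zero cross-covariance. The size is thus at most $5\ell/\kappa^2$, regardless of the eigenvalues.

Suppose that $N\ge L\kappa s$ and $\Delta\ge4L\kappa r_s$, where $L$ is a large absolute constant. We show that each round rejects with probability at least an absolute constant $c_0>0$. As the rounds are independent, the theorem follows with $\ell=\lceil c_0^{-1}\log(1/\varepsilon)\rceil$ and $\kappa=(5\ell/\varepsilon)^{1/2}$.

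\medskip\noindent\emph{Step 1: eigenvalues just below the levels.}
We claim that
\begin{equation}
J(a^\circ,b^-;\theta_2/\sqrt s)\le r_s,\qquad\|a^\circ\|\|b^\circ\|\le192^2\,s\,r_s. \label{leak}
\end{equation}
Write $a^\circ=(a^+,a')$ and $b^\circ=(b^+,b')$. By (\ref{level}), $J(a',b^-;\theta_2/\sqrt s)$ is at most the fourth term of (\ref{rate}). This gives the first inequality.

If $a^+$ and $b'$ are nonempty, the entries of $y=\theta_2a^+/(192\sqrt s\|a^+\|)$ sum to at most $\theta_2/192\le b_1^-$. So $y\prec b^-$, and the second term of (\ref{rate}) is at least $\|a^+\|\|b'\|/(192s)$. The third term is treated symmetrically. If $a'$ and $b'$ are both nonempty, the fourth term is at least $\theta_1\theta_2/192^2\ge\|a'\|\|b'\|/(192^2s)$. Adding these bounds to the first term proves the second inequality.

\medskip\noindent\emph{Step 2: reduction to diagonal entries.}
For $i=1,2$, let $F_i$ be one of the matrices $F^g$ or $F^-$ of block $i$. Replacing $Z$ by $Z\Theta$, with $\Theta$ a diagonal sign matrix, preserves the law of $Z$, the matrix $G$ and the event of Lemma \ref{pilot}. It replaces $F_i$ by $\Theta F_i\Theta$. The two pilots are independent, so we may apply independent random signs to both.

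The quantity $\tr(F_1RF_2R^T)$ then becomes a nonnegative polynomial of degree at most four in the signs, with mean $\sum_{i,j}(F_1)_{ii}(F_2)_{jj}R_{ij}^2$. By hypercontractivity, the $L^2$ norm of such a polynomial is at most $e^4$ times its $L^1$ norm \cite[Chapter 9]{OD}. By the Paley--Zygmund inequality, with probability at least $2c_0=e^{-8}/16$, Lemma \ref{pilot} applies to both pilots and
\begin{equation}
\tr(F_1RF_2R^T)\ge\frac12\sum_{i,j}(F_1)_{ii}(F_2)_{jj}R_{ij}^2. \label{PZ}
\end{equation}

\medskip\noindent\emph{Step 3: the four parts of the signal.}
Split $\Delta=\Delta^{++}+\Delta^{+-}+\Delta^{-+}+\Delta^{--}$ according to whether $a_i$ and $b_j$ are visible or hidden. One part is at least $L\kappa r_s$. In each case below, we condition on pilots as in Step 2, for the indicated pair $(F_1,F_2)$. Every test then retains at least $N-2s\ge N/2$ observations. It suffices to check that one test meets the power condition of Lemma \ref{basic}.

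Suppose that $\Delta^{++}\ge L\kappa r_s$. In test (i), $D=\tr(F_1^{g_0}RF_2^{g_0}R^T)\gtrsim\Delta^{++}$ by (\ref{PZ}) and Lemma \ref{pilot}(a). Also $\Lambda\lesssim sr_s$ by (\ref{leak}). The condition holds.

Suppose that $\Delta^{+-}\ge L\kappa r_s$. For visible $i$, put $y_i=\sum_{j\ \mathrm{hidden}}R_{ij}^2b_j$. Then $y\prec b^-$ by (\ref{maj}). Since $t-g_1(t)$ is nondecreasing,
\[
a_i/192\le g_1(a_i/192)+a_i-g_1(a_i).
\]
Multiply by $y_i$ and sum. Lemma \ref{dual} and (\ref{leak}) give
\[
\sum_{i\ \mathrm{visible}}g_1(a_i/192)y_i\ge\Delta^{+-}/192-r_s\gtrsim L\kappa r_s .
\]
Given $\xi_2$, the cross-covariance of $z_1$ and $z_2$ is $RQ_2$. Thus test (ii) has $D=\tr(F_1^{g_1}RF_2^-R^T)\gtrsim L\kappa r_s$, by (\ref{PZ}) and Lemma \ref{pilot}(a), (c). Conditioning decreases covariance matrices, so
\[
\Lambda\le\|F_1^{g_1}\|_F\|F_2^-\|_F\lesssim\sqrt s\,\theta_2\|g_1(a^\circ)\|\le sr_s,
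\]
again by Lemma \ref{dual} and (\ref{leak}). The condition holds. The case of $\Delta^{-+}$ is symmetric and uses test (iii).

Finally, suppose that $\Delta^{--}\ge L\kappa r_s$. Since $\Delta^{--}\le\ip{a^-}{b^-}$, the fourth term of (\ref{rate}) must equal $\theta_1\theta_2$. Thus $\theta_1\theta_2\le r_s$. We use (\ref{PZ}) for $(F_1^-,F_2^-)$, and put $R_0=P_1RP_2$.

If $\|R_0\|_F>1/2$, then Lemma \ref{pilot}(b) shows that test (iv) has $D\gtrsim1$ and $\Lambda\lesssim s$. The condition holds because $N\ge L\kappa s$.

If $\|R_0\|_F\le1/2$, block inversion shows that the cross-covariance of $z_1$ and $z_2$ given $(\xi_1,\xi_2)$ is
\[
Q_1RQ_2+Q_1RR_0^T(I-R_0R_0^T)^{-1}RQ_2 .
\]
Multiply it by $A^{1/2}$ on the left and by $B^{1/2}$ on the right. The second summand then has squared Frobenius norm at most $\|F_1^-\|\|F_2^-\|\lesssim\theta_1\theta_2$. Therefore test (v) has
\[
D\ge\tfrac12\tr(F_1^-RF_2^-R^T)-C\theta_1\theta_2\ge\Delta^{--}/16-Cr_s\gtrsim L\kappa r_s,
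\]
while $\Lambda\le\|F_1^-\|_F\|F_2^-\|_F\lesssim sr_s$. The condition holds in this case too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounds}]
By (\ref{level}), each term of (\ref{rate}) is at most $\|a\|\|b\|/s$. The terms are also at most $a_1b_1$, $\ip{a^+}{b^-}$, $\ip{a^-}{b^+}$ and $\ip{a^-}{b^-}$, respectively, and none of these exceeds $\bar\Delta$. This proves the upper bound.

By rearrangement,
\[
\bar\Delta\le\ip{a^+}{b^+}+\ip{a^+}{b^-}+\ip{a^-}{b^+}+\ip{a^-}{b^-}.
\]
Each inner product is at most $s$ times the corresponding term of (\ref{rate}). For the first and the last, use Schwarz's inequality and (\ref{level}). For the middle two, take $y=b^-/s$ and $y=a^-/s$. Hence $r_s\ge\bar\Delta/s$.

Let $d$ be nonincreasing, let $d$ and $y$ have length at most $q$, and let $\|y\|\le\|d\|/\sqrt q$. Then $y\prec d$, because any $k\le q$ entries of $y$ have sum at most
\[
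(k/q)^{1/2}\|d\|\le(d_1^2+\dots+d_k^2)^{1/2}\le d_1+\dots+d_k .
\]
Put $M=\max(s,\sqrt q)$. Taking $y$ proportional to $a^+$ with $\|y\|=\|b^-\|/M$ shows that the second term of (\ref{rate}) is at least $\|a^+\|\|b^-\|/M$. The third term is symmetric. Taking $y$ proportional to $a^-$ shows that $\ip{a^-}{b^-}\ge\|a^-\|\|b^-\|/\sqrt q$. So the fourth term is at least $\|a^-\|\|b^-\|/M$. Summing the four terms gives $r_s\ge\|a\|\|b\|/M$.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{gain} and Corollary \ref{flat}]
Corollary \ref{main} and Proposition \ref{bounds} give
\[
\max\Big\{\frac{\bar\Delta}{n},\ \frac{\delta}{\max(1,q^{1/2}/n)}\Big\}\lesssim\Delta_n^*\lesssim\delta_* .
\]
Thus $1\lesssim\delta_*/\Delta_n^*\lesssim\min\{n,\max(1,q^{1/2}/n)\}$ for all $a,b$ in Theorem \ref{gain}. For $q\ge n^2$, the upper bound is attained by (\ref{ex1}) in dimension $\min(q,n^4)$. This proves the theorem.

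Under the assumptions of Corollary \ref{flat}, both $a^+$ and $b^+$ are empty at $s=C_0n$. Then $r_s=\min(\|a\|\|b\|/s,\bar\Delta)\asymp\delta_*$. Hence $\Delta_n^*\gtrsim\delta_*$, and the reverse inequality was noted above.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AY} M. Aoshima, K. Yata, Two-sample tests for high-dimension, strongly spiked eigenvalue models, Statist. Sinica 28 (2018) 43--62.
\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643--1697.
\bibitem{BLLT} P.L. Bartlett, P.M. Long, G. Lugosi, A. Tsigler, Benign overfitting in linear regression, Proc. Natl. Acad. Sci. USA 117 (2020) 30063--30070.
\bibitem{CM} T.T. Cai, Z. Ma, Optimal hypothesis testing for high dimensional covariance matrices, Bernoulli 19 (2013) 2359--2388.
\bibitem{DS} K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317--366.
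\bibitem{DKS} A. Dembo, A. Kagan, L.A. Shepp, Remarks on the maximum correlation coefficient, Bernoulli 7 (2001) 343--350.
\bibitem{DHL} H. Du, H. Hu, S. Lepsveridze, Optimal spectral algorithms for correlated two-view models in high dimensions, arXiv:2605.19364 (2026).
\bibitem{HS} Q. Han, Y. Shen, Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality, arXiv:2106.07725 (2021).
\bibitem{LLM} B. Laurent, J.-M. Loubes, C. Marteau, Non asymptotic minimax rates of testing in signal detection with heterogeneous variances, Electron. J. Stat. 6 (2012) 91--122.
\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
\bibitem{RISW} A. Ramdas, D. Isenberg, A. Singh, L. Wasserman, Minimax lower bounds for linear independence testing, arXiv:1601.06259 (2016).
\bibitem{YA12} K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations, J. Multivariate Anal. 105 (2012) 193--215.
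\bibitem{YA} K. Yata, M. Aoshima, High-dimensional inference on covariance structures via the extended cross-data-matrix methodology, arXiv:1503.06492 (2015).
\end{thebibliography}

\end{document}
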